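\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ok}{\hfill $\Box$}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\ans}{\mathit{ans}}
\newcommand{\obj}{\mathit{Obj}}
\newcommand{\ind}{\mathit{ind}_S}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Ot}{\tilde O}
\newcommand{\derive}{\textsc{Derive}}
\newcommand{\find}{\textsc{Find}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Subcubic Query Evaluation in Cyclic Taxonomy-based Sources:
Algorithms, Consequences, and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A query to a taxonomy-based source can be answered by solving one Horn
  deduction problem per object. We ask whether the objects can share this work
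  when the taxonomy has cycles, so that each object may need the rules in a
  different order. They can. Let a source have $n$ terms, $h\geq n$ rules and
  $N\geq n$ objects, and let $\omega$ be an exponent of matrix multiplication.
  We compute the answers of all terms deterministically in time
  $\Ot(Nh\,n^{(\omega-1)/2}),$ against $O(Nhn)$ for the object-by-object method
  in the worst case. The gain concerns taxonomies whose rules are long on
  average. For $n=h=N$ the time is $O(n^{2.686}),$ to our knowledge the first
  truly subcubic bound. The same bound follows for the transitive closure of a
  B-hypergraph with $n$ vertices and hyperedges, and for a minimum cover of $n$
  functional dependencies on $n$ attributes. Finally, we show that reaching the
  $\Ot(n^\omega)$ time of the acyclic case would speed up two matrix problems
  beyond any bound that we know.
\end{abstract}

\section{Introduction}
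\label{sec:intro}

Take a collection of $N$ objects, each described by some of $n$ terms, and a
taxonomy made of $h$ rules such as
$\mathtt{Animal}\wedge\mathtt{Feathered}\preceq\mathtt{Bird}$ and
$\mathtt{Bird}\preceq\mathtt{Animal}\wedge\mathtt{Feathered}.$ The answer of a
term consists of the objects from whose description the rules derive it. For one
object, membership is decided in time linear in the size of the taxonomy, which
may be as large as $hn.$ All objects are subject to the same rules. But if the
rules form cycles, as the two above do, then different objects need them in
different orders, and these orders are not known in advance. The question of
this paper is whether \emph{evaluating a query is cheaper than solving its $N$
decision problems.}

These sources were studied by Meghini, Tzitzikas and Analyti~\cite{mta}. They
observe that a decision uses each rule at most once, whereas an evaluation may
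have to return to a rule many times. Their evaluation procedure works on sets of
objects, and takes time exponential in the taxonomy. They mention the
object-by-object method, and set it aside as unsuitable for peer-to-peer
networks. In running time, however, we know of no polynomial improvement on that
method for general cyclic taxonomies. It is cubic when $n=h=N.$ In this paper,
\begin{itemize}
\item we compute the answers of all terms in deterministic time
  $\Ot(Nh\,n^{(\omega-1)/2}),$ for $h,N\geq n.$ This is
  $\Ot(n^{(3+\omega)/2})$ when $n=h=N;$
\item we lower the bound to $\Ot(Nh\,n^{1/2+\varepsilon})$ when $N$ is at least
  a suitable power of $n.$ For $h=n,$ an object then costs about $n^{3/2}$
  steps, although the taxonomy may have size $n^2;$
\item we compute least derivation heights within the same bounds. This extends
  the bound $\Ot(n^{(3+\omega)/2})$ for node-weighted shortest
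  paths~\cite{afjvx} from graphs to hypergraphs, for non-negative weights;
\item we test taxonomies for equivalence, and minimize their number of rules, in
  time $\Ot(h^2n^{(\omega-1)/2})$ for $h\geq n.$ The classical method of
  Maier~\cite{maier} takes $O(h^2n)$ on dense inputs;
\item we give two reductions suggesting that cyclic taxonomies are harder than
  acyclic ones.
\end{itemize}
All results concern sequential time on a source held at one site.

Section~\ref{sec:bg} recalls what we need about matrix multiplication.
Section~\ref{sec:sources} defines sources and develops the algorithm, and
Section~\ref{sec:tax} applies it to the taxonomies themselves. The reductions
are in Section~\ref{sec:cycles}. Section~\ref{sec:rw} discusses earlier work and
the origin of the ideas we use, and Section~\ref{sec:conc} lists what is left
open.

\section{Background}
\label{sec:bg}

We work on a word RAM with words of logarithmic length. The notation $\Ot$ hides
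factors polylogarithmic in the size of the instance, and logarithms are in base
2. Let $\MM(a,b,c)$ be the time needed to multiply, over the integers, an
$a\times b$ by a $b\times c$ matrix with entries in $\{0,1\}.$ It includes the
time to read the factors and to write the result.

Throughout, $\omega\in[2,3)$ is any constant with $\MM(n,n,n)=\Ot(n^\omega).$
One can take $\omega=2.3714$~\cite{advxxz} and, according to the recent
preprint~\cite{openai}, any $\omega>9/4.$ Cutting the factors into square blocks
gives
\begin{equation}\label{eq:blocks}
  \MM(a,b,c)=\Ot(abc\,\mu^{\omega-3}),\qquad \mu=\min\{a,b,c\}.
\end{equation}
Long products are cheaper. Lotti and Romani~\cite{lotti} proved that for every
$\varepsilon>0$ there is an integer $k$ such that
\begin{equation}\label{eq:long}
  \MM(n,n,n^k)=O(n^{k+1+\varepsilon}).
\end{equation}

Two matrix products suffice to apply every rule once to every object. This alone
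does not help, because up to $n$ such rounds are needed, and $n\cdot\MM(h,n,N)$
is at least $Nhn.$ Our algorithm lets each object make many deductions between
one product and the next, even if each deduction depends on the previous one.

\section{Information sources}
\label{sec:sources}

We first fix the model. We then solve the decision problem with few searches,
and implement these searches with few matrix--vector products. Query evaluation
is obtained by performing the products of all objects together.

\subsection{The model}

In~\cite{mta}, a subsumption relationship has a disjunction of conjunctions of
terms on the left, and a conjunction of terms on the right. It is equivalent to
one relationship for each disjunct. We call these rules.

\begin{definition}[Source]
  \emph{Let $T$ be a finite set of terms. A \emph{rule} $r$ is a pair of
  non-empty subsets of $T,$ the \emph{tail} $\tau(r)$ and the \emph{head}
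  $\chi(r);$ it is written $\bigwedge\tau(r)\preceq\bigwedge\chi(r).$ A
  \emph{taxonomy} is a set $\E$ of rules. A \emph{source} is a tuple
  $S=(T,\E,\obj,I),$ where $\obj$ is a finite set of objects and $I$ maps each
  term to a subset of $\obj.$ The \emph{index} of an object $o$ is
  $\ind(o)=\{t\in T\mid o\in I(t)\}.$} \ok
\end{definition}

We write $n\geq2,$ $h$ and $N$ for the numbers of terms, rules and objects. Since
a source can be padded, upper bounds on these numbers may be used instead. The
hyperedges of the B-graph in~\cite{mta} are the rules whose head is a single
term. We do not split larger heads, as this could multiply $h$ by $n.$

\begin{definition}[Answer]
  \emph{A \emph{model} of $S$ is a map $J$ from terms to subsets of $\obj$ such
  that $I(t)\subseteq J(t)$ for every term $t,$ and
  $\bigcap_{u\in\tau(r)}J(u)\subseteq\bigcap_{v\in\chi(r)}J(v)$ for every rule
  $r.$ The \emph{answer} $\ans(t,S)$ is the set of objects that are in $J(t)$
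  for every model $J.$} \ok
\end{definition}

General queries reduce to term queries by adding one term and one rule per
disjunct~\cite[Proposition 2]{mta}, so we consider term queries only.

Let $E\subseteq\E.$ A set $A$ of terms is \emph{closed under} $E$ if, for all
$r\in E,$ $\tau(r)\subseteq A$ implies $\chi(r)\subseteq A.$ We denote by
$\cl_E(A)$ the least superset of $A$ closed under $E,$ and write $\cl$ for
$\cl_\E.$ A map $J$ is a model exactly when, for every object $o,$ the set
$\{t\mid o\in J(t)\}$ contains $\ind(o)$ and is closed under $\E.$ Therefore
\begin{equation}\label{eq:ans}
  o\in\ans(t,S)\iff t\in\cl(\ind(o)).
\end{equation}
If $m=\sum_r(|\tau(r)|+|\chi(r)|)$ is the size of the taxonomy, one closure takes
time $O(m+n)$~\cite{beeri,dowling}. The object-by-object method thus takes
$O(N(m+n)),$ where $m\leq2hn.$

\subsection{Foundations}

\subsubsection{The decision problem}

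The linear-time closure algorithms visit a rule whenever a term of its tail is
derived. We cannot afford so many visits. Instead, each rule waits on one
underived term of its tail, and is visited again only when that term is derived.
A careless choice of the term saves nothing, since it may always be the next one
to be derived. We show that it suffices to choose a term on which approximately
the fewest rules are waiting.

\begin{definition}[Rank]
  \emph{Let $\ell=\lceil\log n\rceil,$ $\theta_0=0$ and
  $\theta_{i+1}=\theta_i+2^{\lfloor i/\ell\rfloor}.$ If $W(u)$ is the set of
  rules waiting on the term $u,$ the \emph{rank} of $u$ is the integer $i$ such
  that $\theta_i\leq|W(u)|<\theta_{i+1}.$} \ok
\end{definition}

Since $\theta_{e\ell}=\ell(2^e-1)$ and $|W(u)|\leq h,$ all ranks are smaller
than $\rho=\ell\,(\lfloor\log(h+1)\rfloor+1).$

\begin{figure}[htbp]
{\small
\begin{tabbing}
Les \= xxx \= xxx \= xxx \= \kill
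\derive($A:$ \textbf{set of terms}; $E:$ \textbf{set of rules}); \\
1. \> $U\leftarrow T\setminus A;$ ~$Q\leftarrow E;$
      ~$W(u)\leftarrow\emptyset$ for all $u\in U$ \\
2. \> \textbf{while} $Q\neq\emptyset$ \textbf{do} \\
3. \> \> remove any rule $r$ from $Q$ \\
4. \> \> \textbf{if} $\tau(r)\cap U\neq\emptyset$ \textbf{then} \\
5. \> \> \> $u\leftarrow$ a term of least rank in $\tau(r)\cap U;$
      ~$W(u)\leftarrow W(u)\cup\{r\}$ \\
6. \> \> \textbf{else while} $\chi(r)\cap U\neq\emptyset$ \textbf{do} \\
7. \> \> \> $v\leftarrow$ a term in $\chi(r)\cap U;$
      ~$U\leftarrow U\setminus\{v\};$ ~$Q\leftarrow Q\cup W(v)$ \\
8. \> \textbf{return}($T\setminus U$)
\end{tabbing}
}
\caption{The procedure \derive}\label{fig:derive}
\end{figure}

The procedure \derive\ (Figure~\ref{fig:derive}) keeps the underived terms in
$U.$ We say that line 5 \emph{places} $r$ on $u,$ and that lines 6--7 \emph{fire}
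$r.$ As an example, let $r_1$ be $a\wedge c\preceq e,$ let $r_2$ be
$c\wedge d\preceq a,$ let $r_3$ be $a\wedge b\preceq c,$ and let $A=\{a,b\}.$
Taking the rules in this order, $r_1$ is placed on $c,$ whose rank becomes 1.
Hence $r_2$ is placed on $d.$ Then $r_3$ fires and removes $c$ from $U,$ so $r_1$
returns to $Q$ and fires in turn. The rule $r_2$ is never visited again.

\begin{lemma}\label{lem:correct}
  \emph{\derive$(A,E)$ returns $\cl_E(A).$}
\end{lemma}
\pf Between iterations of line 2, each rule $r\in E$ is in exactly one of three
states: it is in $Q;$ or it waits on exactly one term of $U,$ which belongs to
$\tau(r);$ or it has fired, and $\chi(r)\cap U=\emptyset.$ A rule fires at most
once and is placed at most once on each term, so the procedure terminates. At the
end $Q$ is empty, hence $T\setminus U$ is closed under $E,$ and it contains $A.$
Conversely, a rule fires only when its tail is in $T\setminus U,$ so
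$T\setminus U\subseteq\cl_E(A)$ at all times. \ok

\medskip
The number of placements is nearly linear, however long the tails are.

\begin{lemma}\label{lem:place}
  \emph{A run of \derive\ makes at most $\ell n+4\ell h\log h$ placements.}
\end{lemma}
\pf Call \emph{level} of a placement the rank that the chosen term has just
before it. A term receives at most $2^{\lfloor i/\ell\rfloor}$ placements of
level $i,$ and exactly that many if it reaches rank $i+1.$ As long as a term is
in $U,$ no rule leaves it and its rank does not decrease.

Fix $e\geq0,$ and call a term \emph{crowded} if it reaches rank $(e+1)\ell$ at
some point of the run. For a set $G$ of terms, let $\nu(G)$ be the number of
rules whose tail meets $G.$ We claim that
\begin{equation}\label{eq:expand}
  \nu(G)\geq2^{e-1}|G|\quad\mbox{for every set $G$ of crowded terms.}
\end{equation}
The proof is by induction on $|G|,$ the empty set being trivial. For non-empty
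$G,$ consider the first moment at which a member of $G$ reaches rank
$(e+1)\ell.$ The other members have still to receive a placement, so all of $G$
is in $U$ up to this moment. Let $G_i$ be the set of members of $G$ that have
rank at least $i$ at this moment. We have $|G_{(e+1)\ell}|=1$ and
$|G_{e\ell}|\leq n\leq2^\ell.$ Hence there is an $i$ with
$e\ell\leq i<(e+1)\ell$ and
\[
  0<|G_i|\leq2\,|G_{i+1}|.
\]
Let $F$ be the set of rules that were placed at level $i$ on the terms of
$G_{i+1}.$ They are all still waiting there, and a rule waits on one term only,
so $|F|=2^e|G_{i+1}|\geq2^{e-1}|G_i|.$ When a rule $r\in F$ was so placed, the
least rank in $\tau(r)\cap U$ was $i,$ and $G$ was contained in $U.$ It follows
that $\tau(r)\cap G\subseteq G_i.$ Thus the tail of each rule of $F$ meets $G$
but not $G\setminus G_i,$ and
\[
  \nu(G)\geq|F|+\nu(G\setminus G_i)\geq2^{e-1}|G_i|+2^{e-1}|G\setminus G_i|.
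\]
This proves (\ref{eq:expand}). As $\nu(G)\leq h,$ at most $h/2^{e-1}$ terms ever
reach rank $(e+1)\ell.$

Now count the placements whose level is in $[e\ell,(e+1)\ell).$ For $e=0$ there
are at most $\ell n.$ For $e\geq1$ they go to terms that have reached rank
$e\ell.$ There are at most $h/2^{e-2}$ such terms, and each receives at most
$\ell2^e$ of these placements, for a total of at most $4\ell h.$ Finally, just
before such a placement at least $2^e-1$ other rules wait on the chosen term, so
$e\leq\log h.$ \ok

\medskip
The proof uses nothing about which terms are removed from $U,$ or when. We will
rely on this in Section~\ref{sec:delays}.

\subsubsection{Searching a rule}

It remains to carry out the searches on lines 4--7 without reading whole tails
and heads. Let $M$ be the $2h\times n$ incidence matrix whose rows are the tails
and the heads of the rules. We identify a row $R$ with its set of terms. A
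\emph{request} is the operation of writing a vector $y\in\{0,1\}^n$ and
receiving the integer vector $My$ in a new array. For the moment we count
requests separately from time.

\begin{lemma}\label{lem:find}
  \emph{Let $1\leq\Delta\leq n$ be an integer. An initially empty set
  $X\subseteq T$ can be maintained under insertions, deletions, and operations
  \find$(R),$ which for a row $R$ of $M$ return a term of $R\cap X$ or report
  that there is none. Any on-line sequence of $f$ insertions and deletions and
  $g$ \find\ operations takes at most $f(\ell+1)/\Delta$ requests and
  $O(n+f\ell+g\ell\Delta)$ further time.}
\end{lemma}
\pf Take a binary tree of depth $\ell$ whose leaves are the terms, and identify
each node with the set $B$ of leaves below it. The node $B$ holds a pointer to an
array $c_B$ indexed by the rows, and a list $L_B$ of fewer than $\Delta$ pairs
$(u,\sigma),$ with $u\in B$ and $\sigma=\pm1.$ We maintain, for every row $R,$
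\begin{equation}\label{eq:inv}
  |R\cap X\cap B|=c_B[R]+\sum_{(u,\sigma)\in L_B}\sigma\,M[R,u].
\end{equation}
Initially the lists are empty, and all nodes point to one array of zeros, which
is stored with $M.$

When $u$ enters or leaves $X,$ we append $(u,+1)$ or $(u,-1),$ respectively, to
the lists of the at most $\ell+1$ nodes containing $u.$ If a list $L_B$ reaches
length $\Delta,$ we make a request with the characteristic vector of $X\cap B,$
let $c_B$ point to the result, and empty $L_B.$ This preserves (\ref{eq:inv}).
Each request consumes $\Delta$ list entries, and at most $f(\ell+1)$ are ever
created.

For a given row and node, (\ref{eq:inv}) is evaluated in time $O(\Delta).$
\find$(R)$ evaluates it at the root. If the value is positive, it descends to a
leaf, always moving to a child with a positive value. \ok

\begin{proposition}\label{prop:one}
  \emph{Given $M$ and an integer $1\leq\Delta\leq n,$ a closure $\cl_E(A)$ can be
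  computed deterministically with $\Ot(n/\Delta)$ requests and
  $\Ot((n+h)\Delta)$ further time.}
\end{proposition}
\pf Run \derive, keeping for each $i<\rho$ the set of terms of $U$ with rank $i$
in a structure as in Lemma~\ref{lem:find}. A term enters and leaves each of these
sets at most once, so there are at most $2\rho n$ insertions and deletions. A
search on lines 4--5 or 6--7 calls \find\ on these sets in order of increasing
rank, until a term is found. There is one search per placement, two per firing,
and one per term removed from $U.$ By Lemma~\ref{lem:place}, this makes
$\Ot(n+h)$ calls to \find. The bounds follow from Lemma~\ref{lem:find}. All
other work takes time $\Ot(n+h),$ since each rule moved on line 7 accounts for
one earlier placement. \ok

\subsection{Query evaluation}
\label{sec:qe}

Two objects may derive different terms, in different orders, and refresh
different nodes of their trees. Yet all their requests involve the same matrix
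$M.$ This is the only thing that they need to have in common.

\begin{proposition}[Main result]\label{prop:main}
  \emph{For every integer $1\leq\Delta\leq n,$ any $N$ closures
  $\cl_{E_1}(A_1),\ldots,\cl_{E_N}(A_N),$ with $A_j\subseteq T$ and
  $E_j\subseteq\E,$ can be computed deterministically in time
  \[
    \Ot\Big(\frac{n}{\Delta}\,\MM(h,n,N)+N(n+h)\Delta\Big).
  \]
  In particular, so can the answers $\ans(t,S)$ of all terms of a source.}
\end{proposition}
\pf Build $M,$ and start $N$ copies of the computation of
Proposition~\ref{prop:one}. Proceed in rounds. In a round, run each unfinished
copy until it ends or makes its next request. Collect the requested vectors as
columns of an $n\times N$ matrix $Y,$ with zero columns for the copies that have
ended. Compute $MY$ in time $O(\MM(h,n,N)),$ and give each copy its column.

Every copy behaves as it would alone, and has one request served in every round
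until it ends. Hence there are $\Ot(n/\Delta)$ rounds. The remaining work is
$\Ot((n+h)\Delta)$ per copy. The last assertion follows from (\ref{eq:ans}). \ok

\begin{corollary}\label{cor:main}
  \emph{Let $h\geq n.$ The closures, or the answers, of
  Proposition~\ref{prop:main} can be computed deterministically:
  \begin{enumerate}
  \item in time $\Ot(Nhn/\mu^{(3-\omega)/2}),$ where $\mu=\min\{n,N\}.$ For
    $N\geq n$ this is $\Ot(Nh\,n^{(\omega-1)/2});$
  \item in time $\Ot(Nh\,n^{1/2+\varepsilon})$ for any fixed $\varepsilon>0,$
    provided that $N\geq n^k,$ where $k$ depends only on $\varepsilon.$
  \end{enumerate}}
\end{corollary}
\pf For the first bound use (\ref{eq:blocks}) and
$\Delta=\lceil n/\mu^{(3-\omega)/2}\rceil.$ For the second, cutting into blocks
and using (\ref{eq:long}) gives $\MM(h,n,N)=O(Nhn^\varepsilon);$ take
$\Delta=\lceil\sqrt n\,\rceil.$ \ok

\medskip
For $n=h=N$ the time is $\Ot(n^{(3+\omega)/2}).$ This is $O(n^{2.686})$
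by~\cite{advxxz}, and $O(n^{2.626})$ by~\cite{openai}. For $h,N\geq n$ in
general, the algorithm beats the object-by-object method when the average length
$m/h$ of a rule is polynomially larger than $n^{(\omega-1)/2}.$ With enough
objects, this threshold drops to $\sqrt n.$

\subsection{Delays}
\label{sec:delays}

One may wish to order an answer by how directly each object qualifies for it.
Give each rule $r$ a \emph{delay} $\delta(r),$ a non-negative integer of
polynomial magnitude.

\begin{definition}[Derivation]
  \emph{Every term of $A$ has a \emph{derivation} from $A$ of height 0. A rule
  $r,$ together with a derivation of each term of $\tau(r),$ is a derivation of
  each term of $\chi(r).$ Its \emph{height} is $\delta(r)$ plus the largest
  height of the derivations that it uses.} \ok
\end{definition}

\begin{proposition}\label{prop:delay}
  \emph{The least height of a derivation of $t$ from $\ind(o),$ for all terms $t$
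  and all $o\in\ans(t,S),$ can be computed within the bounds of
  Proposition~\ref{prop:main} and Corollary~\ref{cor:main}.}
\end{proposition}
\pf We schedule the firings as in Knuth's generalization of Dijkstra's
algorithm~\cite{knuth}. Keep a clock $x,$ initially 0, and label the terms of
$A=\ind(o)$ with 0. When the test on line 4 fails, do not fire $r,$ but put it in
a heap with key $x+\delta(r).$ When $Q$ is empty, extract a rule of least key, set
$x$ to that key, and fire the rule, labelling with $x$ the terms that it removes
from $U.$ Stop when $Q$ and the heap are both empty. The proof of
Lemma~\ref{lem:place} is unchanged, and so are the time bounds.

The clock never decreases. Whenever $Q$ is empty, every rule that has not yet
entered the heap waits on a term of its tail in $U.$ So, once the whole tail of
$r$ is labelled, $r$ enters the heap before the next extraction, and its key is
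$\delta(r)$ plus the largest label in $\tau(r).$ By induction, every label is the
height of a derivation. Conversely, consider a derivation of $t$ of height $H$
with last rule $r.$ By induction on derivations, the terms of $\tau(r)$ get labels
at most $H-\delta(r),$ so $r$ gets a key at most $H.$ The term $t$ is labelled
when $r$ fires, or earlier. Its label is therefore at most $H.$ \ok

\medskip
Given a directed graph with non-negative weights on the vertices, make a rule for
each vertex $v$ that has successors. Its tail is $\{v\},$ its head is the set of
successors, and its delay is the weight of $v.$ With one object per vertex,
Proposition~\ref{prop:delay} gives all shortest paths in time
$\Ot(n^{(3+\omega)/2}).$ This special case is due to Abboud, Fischer, Jin,
Vassilevska Williams and Xi~\cite{afjvx}.

\section{Operations on taxonomies}
\label{sec:tax}

Several questions about a taxonomy alone call for many closures, which can be
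treated as the objects of a source.

\begin{corollary}\label{cor:tax}
  \emph{Let $h\geq n.$ The following can be done deterministically:
  \begin{enumerate}
  \item computing $\cl(\{t\})$ for all terms $t,$ that is, the transitive closure
    of the hypergraph of the taxonomy, in time $\Ot(h\,n^{(\omega+1)/2});$
  \item deciding whether two taxonomies on $T$ with at most $h$ rules each are
    \emph{equivalent,} that is, have the same closed sets, in time
    $\Ot(h^2n^{(\omega-1)/2}).$
  \end{enumerate}}
\end{corollary}
\pf The first item is Corollary~\ref{cor:main} with $N=n.$ Two taxonomies are
equivalent if and only if the head of each rule of either is contained in the
closure of its tail under the other. This takes two batches of $h$ closures. \ok

\medskip
A \emph{minimum cover} of $\E$ is an equivalent taxonomy with the fewest rules,
heads of any size being allowed. If terms are read as attributes and rules as
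functional dependencies, this is the notion studied by Maier~\cite{maier}.

Call a set $Z$ of terms \emph{quasi-closed} if every $Y\subseteq Z$ satisfies
$\cl(Y)\subseteq Z$ or $\cl(Y)=\cl(Z).$ Call $P$ \emph{pseudo-closed} if it is
minimal among the sets that are quasi-closed, are not closed, and have closure
$\cl(P).$ We use the theorem of Guigues and Duquenne~\cite{gd}, in the form
presented in~\cite{wild}: \emph{the rules with tail $P$ and head $\cl(P),$ for $P$
pseudo-closed, form a minimum cover.} The description of these sets used below is
also classical~\cite{day,wild}. What matters here is that it needs just two
batches of independent closures.

\begin{proposition}\label{prop:cover}
  \emph{A minimum cover of a taxonomy with $n$ terms and $h\geq n$ rules can be
  computed deterministically in time $\Ot(h^2n^{(\omega-1)/2}).$}
\end{proposition}
\pf First compute $C_r=\cl(\tau(r))$ for all rules $r.$ For a closed set $C,$ let
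$E(C)=\{s\in\E\mid C_s\neq C\}.$ Then compute $P_r=\cl_{E(C_r)}(\tau(r))$ for all
$r.$

A set $Z$ with $\cl(Z)=C$ is quasi-closed if and only if it is closed under
$E(C).$ Indeed, if $Z$ is quasi-closed, $s\in E(C)$ and $\tau(s)\subseteq Z,$
then $\chi(s)\subseteq C_s\subseteq Z.$ Conversely, let $Z$ be closed under
$E(C),$ and let $Y\subseteq Z$ with $\cl(Y)\neq C.$ Every rule $s$ with
$\tau(s)\subseteq\cl(Y)$ has $C_s\subseteq\cl(Y)\subsetneq C,$ and so is in
$E(C).$ Hence $Z\cap\cl(Y)$ is closed under $\E,$ which gives
$\cl(Y)\subseteq Z.$

It follows that $P_r$ is quasi-closed, with closure $C_r.$ Moreover, let $Z$ be
quasi-closed and not closed, with closure $C.$ Some rule $r$ has
$\tau(r)\subseteq Z$ and $\chi(r)\not\subseteq Z.$ This rule is not in $E(C),$ so
$C_r=C$ and $P_r\subseteq Z\subsetneq C.$ The pseudo-closed sets with closure $C$
are therefore the minimal members of $\{P_r\mid C_r=C,\ P_r\neq C\}.$

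The two batches take the stated time by Corollary~\ref{cor:main}. All equalities
and inclusions among the sets $C_r$ and $P_r$ can be read off the sizes of their
pairwise intersections. These are computed in time
$O(\MM(h,n,h))=\Ot(h^2n^{\omega-2}),$ which is within the bound. \ok

\section{The cost of cycles}
\label{sec:cycles}

In this section $n=h=N.$ Join each rule by arcs from the terms of its tail and to
the terms of its head. If the resulting graph is acyclic, a known recursion
(see~\cite{cairo,kogan,saha}) computes all answers in time $\Ot(n^\omega)$: solve
the first half of a topological order, pass its effect on to the second half by
one matrix product, and solve the second half. We show what the same bound for
cyclic taxonomies would imply.

\begin{proposition}\label{prop:hard}
  \emph{Let $c\geq2.$ Suppose that one term query can be evaluated in time
  $\Ot(n^c)$ on all sources with at most $n$ terms, rules and objects in which
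  every head is a single term. Then:
  \begin{enumerate}
  \item given a directed graph on $s$ vertices and $s$ linear orders of its
    vertices, one can decide which of them are topological orders in time
    $\Ot(s^c);$
  \item given a $d^3\times d^3$ matrix $C$ of polynomially bounded integers and a
    $d^3\times d$ matrix $B$ with entries in $\{1,\ldots,d\},$ one can compute the
    min-plus product $P[i,k]=\min_j(C[i,j]+B[j,k])$ in time $\Ot(d^{2c+2}).$
  \end{enumerate}}
\end{proposition}
\pf (1) We use permutation networks, as Cairo and Rizzi~\cite{cairo} do for
simulation games. Adding isolated vertices, assume that $s$ is a power of 2. There
is an acyclic graph with $s$ inputs, $s$ outputs and $O(s\log s)$ vertices and
arcs, in which any bijection from the inputs to the outputs is realized by
vertex-disjoint paths. The paths can be found in time $\Ot(s)$~\cite{waksman}.

Take terms $p_1,\ldots,p_{s+1},$ and terms $x_v,y_v$ for each vertex $v$ of the
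given graph. Build one network from $p_1,\ldots,p_s$ to the terms $y_v,$ and
another from the terms $x_v$ to $p_2,\ldots,p_{s+1}.$ Their inner vertices are new
terms. For each network arc $a,$ from $z$ to $z',$ add a term $e_a$ and the rule
$z\wedge e_a\preceq z'.$ For each vertex $v$ of the given graph add the rule
\[
  y_v\wedge\bigwedge_{u\rightarrow v}x_u\ \preceq\ x_v.
\]
An order $v_1,\ldots,v_s$ becomes an object. Choose disjoint paths from $p_i$ to
$y_{v_i}$ in the first network, and from $x_{v_i}$ to $p_{i+1}$ in the second, for
all $i.$ The index of the object consists of $p_1$ and the terms $e_a$ of the arcs
on these paths.

No rule derives a term $e_a,$ so only the chosen paths can be used. Hence
$x_{v_i}$ can be derived only after $x_{v_1},\ldots,x_{v_{i-1}},$ and only before
$x_{v_{i+1}},\ldots,x_{v_s}.$ Once the former are derived, $x_{v_i}$ is derived if
and only if all in-neighbours of $v_i$ precede it. So the object is in the answer
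of $p_{s+1}$ exactly when the order is topological. The source has $O(s\log s)$
terms and rules, and is built in time $\Ot(s^2).$

(2) By a simultaneous binary search on all entries of $P,$ it suffices to solve
the following problem $O(\log d)$ times: given thresholds $z[i,k],$ mark all pairs
$(i,k)$ with $P[i,k]<z[i,k].$ We mark them one at a time in each row, in the manner
of~\cite{vww}.

Split the range of $j$ into $d$ blocks of size $d^2.$ For a block $J,$ form the
graph whose $2d^2$ vertices are the indices $j\in J$ and the pairs
$(k,b)\in\{1,\ldots,d\}^2,$ with an arc from $(k,B[j,k])$ to $j$ for all $j$ and
$k.$ A row $i$ and a set $K$ of columns determine an order of these vertices.
Give $j$ the key $C[i,j].$ Give $(k,b)$ the key $z[i,k]-b$ if $k\in K,$ and
$-\infty$ otherwise. Sort by key, putting pairs before indices in case of a tie.
This order fails to be topological if and only if
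\begin{equation}\label{eq:viol}
  C[i,j]+B[j,k]<z[i,k]\quad\mbox{for some $j\in J$ and $k\in K.$}
\end{equation}
A \emph{probe} of row $i$ starts from the set $K$ of columns that are unmarked in
that row. If (\ref{eq:viol}) is false, the row is \emph{finished} for $J.$
Otherwise, by halving $K$ repeatedly, the probe finds a column $k$ as in
(\ref{eq:viol}) and marks $(i,k).$ By item 1, a batch of up to $d^2$ distinct rows
is probed in time $\Ot(d^{2c}).$

For each block in turn, we repeatedly probe $d^2$ unfinished rows, or all of them
if fewer are left, until all rows are finished. This marks exactly the required
pairs. Over all blocks, a row undergoes at most $d$ probes that mark a pair and
$d$ that do not. So there are at most $2d^4$ probes, and at most $2d^2$ full
batches. Once a batch is not full, every unfinished row is in every later batch
for that block, and the block is completed within $d+1$ batches. Altogether there
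are $O(d^2)$ batches. \ok

\medskip
The first problem reduces to a $(\max,\min)$-product, and so takes time
$\Ot(n^{(3+\omega)/2})$~\cite{duanpettie}. Somewhat smaller exponents are known
for products of this kind~\cite{afjvx,minmax}, but to our knowledge not $\omega.$
The second problem takes time $O(d^7)$ by the definition. An exponent $c$ close to
$9/4$ would bring this to about $d^{6.5},$ and $c=2$ to nearly the size $d^6$ of
the input. We know of no such algorithm. We do not claim that $c=5/2$ is a lower
bound, since min-plus products have recently been shown to admit small polynomial
savings~\cite{avw}.

\section{Related work}
\label{sec:rw}

\paragraph{Many closures.}
A single closure takes linear time~\cite{beeri,dowling}. The standard way of
obtaining many is to repeat this computation, as is done for reachability in
directed hypergraphs~\cite{allamigeon}, for minimum covers~\cite{maier,wild}, and
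for reachability games with many target sets~\cite{chatterjee}. The last of these
papers also gives conditional cubic lower bounds for combinatorial algorithms,
which do not apply to ours.

Fast matrix multiplication was known to help in special cases. When every tail is
a single term the problem is graph reachability. It is solved in matrix
multiplication time for all start vertices by Fischer and Meyer~\cite{fischer},
and for any number of them by Kogan and Parter~\cite{kogan} and by Saha, Xu and
Ye~\cite{saha}. Nogler, Totschnig and Vassilevska Williams~\cite{nogler} reach
that time for the connected components of many induced subgraphs of an undirected
graph. In a graph, cycles can be removed by contracting strongly connected
components. With conjunctive tails this fails, because whether a cycle can be
followed depends on the object.

Two works are closest to ours. Cairo and Rizzi~\cite{cairo} solve acyclic
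simulation games in time $n^{\omega+o(1)}.$ For cyclic ones they \emph{verify} a
given certificate in time $n^{(3+\omega)/2+o(1)},$ but do not find it in subcubic
time. Their games are more general than our sources, and we do not solve them.
Abboud et al.~\cite{afjvx} obtain our exponent for node-weighted shortest paths.
They also allow negative weights, and improve the exponent slightly by rectangular
products. Their method cuts long paths at a few pivot vertices and reuses the
distances between the pivots. A derivation with conjunctive tails cannot in
general be cut at one term, and our algorithm reuses nothing derived for one
object when treating another.

\paragraph{Techniques.}
Letting a rule wait on one term is the watched-literal device of SAT
solvers~\cite{chaff}. Choosing a least loaded term is the greedy assignment rule
analysed by Azar, Naor and Rom~\cite{azar}, and the comparison of consecutive load
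levels in Lemma~\ref{lem:place} is in the spirit of their proof. Reassigning jobs
while an adversary deletes machines is studied, with a randomized strategy, by
Bhattacharya, Saranurak and Sukprasert~\cite{bss}. Buffering updates and absorbing
them by a matrix product is familiar from dynamic transitive
closure~\cite{demetrescu}. Duan, Jin and Wu~\cite{duanjinwu} interleave many
searches with matrix products in order to find non-decreasing paths; there, the
edge weights give all the searches a common order. Our contribution is
Proposition~\ref{prop:one}, which bounds the number of matrix--vector products
needed for one closure, and thereby makes a common order unnecessary.

\section{Conclusions}
\label{sec:conc}

On taxonomies with long rules, a query can be evaluated polynomially faster than
by running a linear-time decision procedure on each object, even in the presence
of cycles. The algorithm is deterministic and returns the answers of all terms.
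For the same kind of taxonomies, it also speeds up transitive closure, equivalence
and minimization.

Three questions remain. For $n=h=N,$ we have not determined the best exponent, and
Proposition~\ref{prop:hard} is only evidence that it exceeds the acyclic one. Our
algorithm may keep the results of most of its products, and so uses
$\Ot(Nhn/\Delta+hn)$ words for $h\geq n;$ we have not tried to minimize this
space. Finally, we gain nothing on taxonomies whose rules have average length
below $\sqrt n,$ and it would be interesting to know whether the objects can share
work there as well.

\end{document}
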